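\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\mathrm{gap}}

\title{The Exact Worst-Case Delay of Conjugate Gradients\\
under Semidefinite Low-Rank Updates,\\
with an Application to Pseudo-Arclength Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a positive semidefinite update of given rank can
delay the conjugate gradient method (CG), in exact arithmetic and in the
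worst case over matrices and right-hand sides.

In pseudo-arclength continuation for $G(u,\lambda)=0$ with an exact tangent,
the normal equations of the corrector have the matrix $A+yy^T$, where
$A=G_uG_u^T$ and $y=G_\lambda$. Suppose that $A$ is positive definite and
that $m$ steps of CG on $A$ reduce the energy norm of every initial error by
a factor $\eps\in(0,1)$. We prove that
$2m+\sum_{j=1}^m\lceil\log_2 j\rceil$ steps do the same for $A+yy^T$, and
that with one step fewer no reduction factor below one can be guaranteed.
Thus the known rule that a rank-one update at most doubles the number of
steps for an exact solve fails at every tolerance in $(0,1)$ when $m\ge2$.
We find the whole extremal convergence curve, for updates of every rank.
We also give upper bounds at simple folds and for inexact tangents. For a
fixed tolerance, a delay of order $m\log m$ can occur with
$\kappa(A)=O(m^a)$ for each $a>2$, but not for $a=2$.
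\end{abstract}

\noindent{\bf Key words.} Pseudo-arclength continuation, conjugate gradients,
LSQR, rank-one update, interlacing, simple fold

\smallskip
\noindent{\bf AMS subject classifications.} 65F10, 65H10, 65H20, 15A18, 41A10

\section{Introduction}
A continuation method traces the solutions of $G(u,\lambda)=0$, where
$G:\R^{N+1}\to\R^N$ and $\lambda$ is a real parameter. Pseudo-arclength
continuation \cite{keller} appends a normalization equation so that the path
can be followed around folds. The Jacobian $F_x$ of the extended system is
$G_u$ with one more row and one more column. When the Newton steps are
computed by a Krylov method, one would like to know how many iterations this
border costs.

Dickson, Kelley, Ipsen and Kevrekidis \cite{dkik} study $F_x$ in two ways.
They estimate its smallest singular value through the rank-one update
\begin{equation}\label{eq:AB}
B=A+yy^T,\qquad A=G_uG_u^T,\qquad y=G_\lambda .
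\end{equation}
They also show that the border adds at most two iterations to the standard
GMRES estimate when $G_u$ is the identity plus a low-rank term plus a small
term. Singular values do not govern GMRES, so these two analyses are separate.
Singular values do govern LSQR \cite{lsqr} and Craig's method \cite{craig},
which apply the conjugate gradient method (CG) to normal equations. Solvers
of this kind have long been used to follow paths \cite{irani}. This suggests
a question that joins the two analyses. \emph{If CG needs $m$ iterations for
$A$, and nothing else is known, how many can it need for $B$?}

Our main result (\S\ref{sec:main}) is the exact answer. For positive definite
$A$ and any relative tolerance $\eps\in(0,1)$, the largest possible count is
\begin{equation}\label{eq:count}
2m+\sum_{j=1}^m\lceil\log_2j\rceil=m\log_2m+O(m).
\end{equation}
For $m=1,2,3,4,10,100$ this is $2,5,9,13,45,773$. The upper bound does not
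involve the tolerance, the dimension, the condition number or the size of $y$.
More generally, a semidefinite update of rank $r$ shifts the extremal
convergence curve by an explicit number $D_r(m)$ of steps and otherwise
leaves it unchanged.

The closest earlier result is due to Farrell \cite{farrell}: a rank-one update
of a diagonalizable matrix at most doubles the number of Krylov iterations for
an \emph{exact} solve. This is the case $\eps=0$, and \eqref{eq:count} shows
that it does not extend to positive tolerances. The model of \cite{dkik} is
analyzed further in \cite{carr}, and bounds that are insensitive to low-rank
terms are derived from the resolvent in \cite{hn,nev}. Blechta \cite{blechta}
proves that a GMRES reduction factor valid at every step survives a
finite-rank perturbation, up to a constant that depends on the size of the
perturbation and on the norm of the perturbed inverse. He asks what happens
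when the reduction is only known over several steps \cite[\S5]{blechta}.
Theorem~\ref{th:main} answers this for semidefinite updates of positive
definite matrices, where GMRES and CG have the same worst case. Potential
theory bounds residual polynomials on a real set with gaps and isolated points
in terms of sums of values of its Green function \cite{csz,dz}. Those bounds
concern a given set, whereas we maximize over all spectra compatible with a
given iteration count.

We next (\S\ref{sec:folds}) allow $G_u$ to be singular and the tangent to be
inexact. Together with the eigenvalue bound of \cite{dkik}, this gives an
iteration bound that stays finite at simple folds.

Finally (\S\ref{sec:examples}) we give a counterexample to the doubling rule
with five unknowns, and we show that the logarithm in \eqref{eq:count} does not
require extreme ill-conditioning.

All results are for exact arithmetic and worst-case right-hand sides. The
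examples have narrow clusters of eigenvalues, and we do not claim that they are
typical. We make no claim about GMRES applied directly to $F_x$.

\section{Background}
We describe the linear systems of the corrector in \S\ref{sec:arc}, and collect
known facts on CG in \S\ref{sec:cg} and on low-rank updates in
\S\ref{sec:inter}. Matrices are real, definite and semidefinite matrices are
symmetric, $\|\cdot\|$ is the Euclidean norm, and $\kappa$ is the corresponding
condition number. The Chebyshev polynomial of degree $t$ is $T_t$.

\subsection{Pseudo-arclength Continuation}\label{sec:arc}
Write $x=(u^T,\lambda)^T$. Given a point $x_0$ on the path and an approximation
$v$ to the unit tangent there, the next point solves
\[
F(x,s)=\begin{pmatrix}G(x)\\ v^T(x-x_0)-(s-s_0)\end{pmatrix}=0,
\qquad\text{so that}\qquad
F_x=\begin{pmatrix}G_x\\ v^T\end{pmatrix},\quad G_x=(G_u\ \ G_\lambda).
\]
We call the tangent \emph{exact} if $\|v\|=1$ and $G_xv=0$ at the point where
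the Jacobian is evaluated. This is the situation for a chord corrector with
$v=\dot x_0$ and the Jacobian frozen at $x_0$, and for the Moore--Penrose
corrector \cite{ag}. With $B$ as in \eqref{eq:AB} we then have
\begin{equation}\label{eq:FFT}
F_xF_x^T=\begin{pmatrix}B&0\\0&1\end{pmatrix}.
\end{equation}
The normalization is linear and the tangent predictor satisfies it. The
right-hand sides of the corrector therefore have last entry zero.

\subsection{Worst-case Convergence of CG}\label{sec:cg}
\begin{definition}
For a nonempty finite set $S\subset(0,\infty)$ let
\[
\rho_n(S)=\min\Big\{\max_{z\in S}|p(z)| : \deg p\le n,\ p(0)=1\Big\}.
\]
A minimizer is called {\bf optimal}. If $A$ is positive definite with spectrum
$S$, we write $\rho_n(A)=\rho_n(S)$.
\end{definition}

Greenbaum \cite{greenbaum} showed that $\rho_n(A)$ is the maximum, over all
right-hand sides, of the relative $A$-norm error after $n$ steps of CG.
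Equivalently, it is the maximum of $\min_p\|p(A)b\|$ over unit vectors $b$.
Hence, for a system with a nonsingular matrix $M$, the number $\rho_n(MM^T)$ is
both the worst relative residual of LSQR and the worst relative error of
Craig's method.

For a finite set $Z\subset(0,\infty)$ define the \emph{weights} of its points
and their sum by
\[
w(z)=\prod_{z'\in Z\setminus\{z\}}|1-z/z'|^{-1},\qquad
W(Z)=\sum_{z\in Z}w(z).
\]
Part (a) below is the alternation theorem for the Haar system $z,\dots,z^n$
\cite[Chapter~3]{cheney}. Part (b) follows from it by Lagrange interpolation
at $0$; see \cite{greenbaum}.

\begin{theorem}\label{th:alt}
Let $Z\subset(0,\infty)$ be finite with $|Z|>n$.
\begin{itemize}
\item[(a)] A polynomial $p$ with $\deg p\le n$ and $p(0)=1$ is optimal if and
only if it takes the values $\pm\max_Z|p|$ with alternating signs at $n+1$
points of $Z$.
\item[(b)] If $|Z|=n+1$, then $\rho_n(Z)=1/W(Z)$.
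\end{itemize}
\end{theorem}

\subsection{Interlacing}\label{sec:inter}
\begin{lemma}\label{lem:weyl}
Let $A$ be positive semidefinite, let $Y$ have $r$ columns, and count
eigenvalues with multiplicity. Any interval contains at most $r$ more
eigenvalues of $A+YY^T$ than of $A$. An interval $[0,c)$ contains no more
eigenvalues of $A+YY^T$ than of $A$.
\end{lemma}
\begin{proof}
By Weyl's inequalities \cite[\S10.3]{parlett}, the update lowers the number of
eigenvalues in $[0,c)$, or in $[0,c]$, by an amount between $0$ and $r$. The
first claim follows by taking differences.
\end{proof}

The converse rests on a formula of L\"owner; see \cite{ge}. We say that a set
$\{\xi_1<\dots<\xi_k\}$ is \emph{interlaced by} $S$ if there are $z_j\in S$ with
$z_1<\xi_1<z_2<\dots<z_k<\xi_k$.

\begin{lemma}\label{lem:loewner}
Let $S\subset(0,\infty)$ be finite, and let $X$ be a union of $r$ sets, each
interlaced by $S$. Then there are a diagonal matrix $A$ with spectrum $S$ and a
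matrix $Y$ with $r$ columns such that $A+YY^T$ has spectrum $S\cup X$.
\end{lemma}
\begin{proof}
For one interlaced set put $\Delta=\diag(z_1,\dots,z_k)$ and
\[
y_j^2=\prod_l(\xi_l-z_j)\Big/\prod_{l\ne j}(z_l-z_j).
\]
This is positive, since numerator and denominator each have $j-1$ negative
factors. The polynomials $\det(\Delta+yy^T-zI)$ and $\prod_l(\xi_l-z)$ have the
same leading term and agree at $z_1,\dots,z_k$, so they are equal. Let $A$ be
the direct sum of the $r$ blocks $\Delta$ and a diagonal block with spectrum
$S$, and use one column of $Y$ for each block $\Delta$.
\end{proof}

\section{The Delay Caused by an Update}\label{sec:main}
We state the main theorem and its consequence for continuation. The polynomial
construction behind the upper bound is in \S\ref{sec:poly}, and the proofs are
completed in \S\ref{sec:proof} and \S\ref{sec:growth}.

\begin{definition}\label{def:delay}
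For integers $r\ge0$ and $m\ge1$ the {\bf delay} is $D_r(m)=d_1+\dots+d_m$, where
\[
d_1=r,\qquad d_{j+1}=r+\Big\lceil\frac{d_1+\dots+d_j}{j}\Big\rceil .
\]
\end{definition}

Each $d_{j+1}$ is at least the mean of its predecessors. Hence the means are
nondecreasing, and so are the $d_j$.

\begin{theorem}\label{th:main}
Let $m\ge1$, $r\ge0$ and $n\ge0$ be integers, and let $0<\eps<1$. Then
\[
\sup\rho_n(A+YY^T)=\frac1{T_t(1/\eps)},\qquad
t=\max\Big\{0,\Big\lfloor\frac{n-D_r(m)}m\Big\rfloor\Big\},
\]
where the supremum is over all $N$, all positive definite $A\in\R^{N\times N}$
with $\rho_m(A)\le\eps$, and all $Y\in\R^{N\times r}$.
\end{theorem}

Since $D_0(m)=0$, the extremal curve with an update is the extremal curve
without one, shifted by $D_r(m)$ steps. The supremum equals $1$ for
$n<m+D_r(m)$, and it equals $\eps$ for $n=m+D_r(m)$.

\begin{proposition}\label{prop:growth}
We have $D_1(m)=m+\sum_{j=1}^m\lceil\log_2j\rceil$. For each fixed $r\ge1$,
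\[
D_r(m)=\frac{m\ln m}{\ln(1+1/r)}+O(m).
\]
\end{proposition}

\begin{corollary}\label{cor:arc}
Let $G_u$ be nonsingular, let the tangent be exact, and let $0<\eps<1$. Suppose
that LSQR on $G_u$ reaches relative residual $\eps$ within $m$ steps for every
right-hand side. Then LSQR on $F_x$ does so within
$2m+\sum_{j=1}^m\lceil\log_2j\rceil$ steps for every right-hand side with last
entry zero. For each $m$ and $\eps$ there are such problems for which the
relative residual one step earlier is arbitrarily close to $1$. The same
statements hold for the relative error of Craig's method.
\end{corollary}
\begin{proof}
By \eqref{eq:FFT} the two worst cases are $\rho_m(A)$ and $\rho_n(B)$. Every pair
$(A,y)$ with $A$ positive definite arises in \eqref{eq:AB}, from
$G(u,\lambda)=A^{1/2}u+\lambda y$. Apply Theorem~\ref{th:main} and
Proposition~\ref{prop:growth} with $r=1$.
\end{proof}

\subsection{Removing Eigenvalues from Every Gap}\label{sec:poly}
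Let $S\subset(0,\infty)$ be finite, $0<\eps<1$ and $\rho_m(S)\le\eps$. We fix an
optimal polynomial of the form
\begin{equation}\label{eq:p}
p(z)=\prod_{j=1}^m(1-z/\zeta_j),\qquad \min S\le\zeta_1<\dots<\zeta_m .
\end{equation}
If $|S|>m$, the optimal polynomial has this form, because it has a zero between
any two consecutive alternation points. If $|S|\le m$, we take as zeros the
points of $S$ and $m-|S|$ larger numbers. With $\zeta_0=0$ and
$\zeta_{m+1}=\infty$, define the \emph{gaps}
\[
J_j=\{z\in[\zeta_j,\zeta_{j+1}):|p(z)|>\eps\},\qquad 0\le j\le m .
\]
They contain no point of $S$. Each is an interval, possibly empty, because
$\ln|p|$ is concave on every interval free of zeros. Since $p$ decreases on
$[0,\zeta_1]$, the gap $J_0$ has the form $[0,c)$.

An update can move eigenvalues into all of $J_1,\dots,J_m$. The classical way to
remove an outlying eigenvalue $\xi$ is to multiply by $1-z/\xi$
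\cite{jennings,al}, but this factor is large far to the right of $\xi$. We
offset the growth of all these factors together by repeating the zeros of $p$,
with multiplicities that increase from left to right.

\begin{lemma}\label{lem:key}
Let $Z\subset(0,\infty)$ be a finite set with at most $r$ points in each of
$J_1,\dots,J_m$, and let $\eta_1,\dots,\eta_\nu$ be its points in $J_0$, where
$\nu\ge0$. Then for every integer $t\ge0$
\[
\rho_{D_r(m)+(t+\nu)m}(Z)\le\frac{\Gamma}{T_t(1/\eps)},\qquad
\Gamma=\prod_{i=1}^\nu\frac{2\zeta_1}{\eta_i}.
\]
\end{lemma}
\begin{proof}
Let $X$ be the set of points of $Z$ that lie in a gap. Put $e_1=0$ and
$e_j=d_j+\nu-r$ for $j\ge2$. These integers are nonnegative and nondecreasing.
Define
\[
q(z)=\prod_{\xi\in X}(1-z/\xi)\,\prod_{j=1}^m(1-z/\zeta_j)^{e_j}.
\]
Then $q(0)=1$, $q$ vanishes on $X$, and
$\deg q\le\nu+rm+\sum_je_j=D_r(m)+\nu m$. We claim that
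\begin{equation}\label{eq:claim}
|q(z)|\le\Gamma\qquad\text{whenever } z\ge0 \text{ and } |p(z)|\le1 .
\end{equation}

Fix such a $z$ and put $a_j=|1-z/\zeta_j|$. Since $a_j>1$ exactly when
$\zeta_j<z/2$, there is $k\ge0$ with
\[
a_1>\dots>a_k>1,\qquad a_j\le1\quad(j>k).
\]
Moreover $k<m$, because $\prod_ja_j=|p(z)|\le1$. If $\xi\in J_j$ with $j\ge1$,
then $\xi>\zeta_j$, and so $|1-z/\xi|\le\max\{1,a_j\}$. For the points of $J_0$
we use $z/\zeta_1\le1+a_1$ to get
\[
|1-z/\eta_i|\le\max\{1,z/\eta_i\}\le(2\zeta_1/\eta_i)\max\{1,a_1\}.
\]
We multiply these bounds. As $e_1+r+\nu=d_1+\nu$ and $e_j+r=d_j+\nu$ for
$j\ge2$, the result is
\begin{equation}\label{eq:prod}
|q(z)|\le\Gamma\prod_{j\le k}a_j^{\,d_j+\nu}\prod_{j>k}a_j^{\,e_j}.
\end{equation}
If $k=0$ this proves \eqref{eq:claim}. Let $k\ge1$. For $j\le k$ the numbers
$d_j+\nu$ are nondecreasing, while the numbers $\ln a_j$ are positive and
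decreasing. Chebyshev's sum inequality and Definition~\ref{def:delay} give
\[
\sum_{j\le k}(d_j+\nu)\ln a_j
\le\Big(\frac{D_r(k)}k+\nu\Big)\sum_{j\le k}\ln a_j
\le e_{k+1}\sum_{j\le k}\ln a_j .
\]
For $j>k$ we have $a_j^{e_j}\le a_j^{e_{k+1}}$. Hence \eqref{eq:prod} is at most
$\Gamma|p(z)|^{e_{k+1}}\le\Gamma$, and \eqref{eq:claim} follows.

Now consider $q(z)\,T_t(p(z)/\eps)/T_t(1/\eps)$. This polynomial has degree at
most $D_r(m)+(t+\nu)m$, equals $1$ at $0$, and vanishes on $X$. On
$Z\setminus X$ we have $|p|\le\eps$, so its modulus there is at most
$\Gamma/T_t(1/\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof}
\emph{Upper bound.} For $t=0$ there is nothing to prove. Otherwise
$n\ge D_r(m)+tm$. Let $S$ be the spectrum of $A$ and $Z$ that of $A+YY^T$. By
Lemma~\ref{lem:weyl}, $Z$ has no point in $J_0$ and at most $r$ points in each
other gap. Apply Lemma~\ref{lem:key} with $\nu=0$ and $\Gamma=1$.

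\medskip
\emph{Lower bound.} It is known that CG may have to place several zeros in a
narrow cluster of large eigenvalues; see \cite{gs} and \cite[\S2.2]{cls}. We
choose the widths so that one zero per cluster suffices before the update,
while after the update every eigenvalue needs its own zero.

We build disjoint sets $S$ and $X$ from left to right in $m$ rounds, and write
$Z=S\cup X$. Each round adds a cluster to $S$ and then $r$ points to $X$. After
round $j$ the following will hold.
\begin{itemize}
\item[(i)] $|Z|=M_j$, where $M_j=D_r(j)+(t+1)j$.
\item[(ii)] $|p_j|\le\eps$ on $S$, where $p_j(z)=\prod_{l\le j}(1-z/\zeta_l)$ with
all $\zeta_l\in[1,\max Z]$.
\item[(iii)] $W(Z)$ is as close to $T_t(1/\eps)$ as we wish.
\end{itemize}

The first cluster is $\{1+\eps\cos(i\pi/t):0\le i\le t\}$, or $\{1\}$ if $t=0$,
and $\zeta_1=1$. The polynomial $T_t((1-z)/\eps)/T_t(1/\eps)$ alternates on this
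cluster, so its weights sum to $T_t(1/\eps)$ by Theorem~\ref{th:alt}.

If a single point $\xi$ is appended to a nonempty set and $\xi\to\infty$, then
the weight of $\xi$ tends to $0$ and the other weights tend to their former
values. In each round we can therefore append the $r$ points of $X$, one at a
time, with an arbitrarily small change in $W$. This completes round $1$.

Suppose that round $j<m$ is complete. For large $\zeta>\max Z$, take
$\zeta_{j+1}=\zeta$ and the cluster
\[
\{\zeta(1+ih):0\le i<k\},\qquad k=\lceil M_j/j\rceil,\qquad
h=\frac{\eps}{k(2\zeta)^j}.
\]
It lies in $[\zeta,2\zeta]$, and on it $|p_{j+1}|\le(2\zeta)^jkh=\eps$. On the
earlier clusters $|p_{j+1}|\le|p_j|$. This proves (ii).

Let $\zeta\to\infty$. The weights of the $M_j$ old points tend to their former
values. In the weight of a new point, the old points contribute a factor
$O(\zeta^{-M_j})$, and the other new points contribute at most $(2/h)^{k-1}$.
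That weight is thus
\[
O\big(\zeta^{\,j(k-1)-M_j}\big),
\]
which tends to $0$ because $j(k-1)<M_j$. We fix a large $\zeta$ and append $r$
points to $X$ as before. Then (iii) holds, and so does (i), since
\[
M_j+k+r=M_j+\lceil D_r(j)/j\rceil+(t+1)+r=M_{j+1}.
\]

After round $m$, the $i$th points appended to $X$ in the $m$ rounds form a set
interlaced by $S$, for each $i\le r$. Lemma~\ref{lem:loewner} gives $A$ and $Y$
such that $A$ has spectrum $S$ and $A+YY^T$ has spectrum $Z$. By (ii),
$\rho_m(A)\le\eps$. The definition of $t$ gives $n\le M_m-1$, so by
Theorem~\ref{th:alt}(b)
\[
\rho_n(A+YY^T)\ge\rho_{M_m-1}(Z)=1/W(Z).
\]
By (iii) the right side is arbitrarily close to $1/T_t(1/\eps)$. \qed

\subsection{Proof of Proposition \ref{prop:growth}}\label{sec:growth}
Let $r\ge1$ and $\mu_j=D_r(j)/j$. Then $\mu_1=r$ and
\[
(j+1)(\mu_{j+1}-\mu_j)=r+\lceil\mu_j\rceil-\mu_j\in[r,r+1),
\]
so $\mu_j$ increases to infinity. For an integer $i\ge r$, let $j_i\ge2$ be the
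first index with $\mu_{j_i}>i$. The integer $\theta_i=D_r(j_i)-ij_i$ is positive
and at most $j_i(\mu_{j_i}-\mu_{j_i-1})<r+1$. Thus $1\le\theta_i\le r$. For
$j_i\le j<j_{i+1}$ we have $d_{j+1}=r+i+1$, and therefore
$D_r(j_{i+1})-D_r(j_i)=(r+i+1)(j_{i+1}-j_i)$. This rearranges to
\begin{equation}\label{eq:rec}
rj_{i+1}=(r+1)j_i+\theta_{i+1}-\theta_i .
\end{equation}

If $r=1$, then all $\theta_i$ equal $1$ and $j_1=2$, so $j_i=2^i$. Together with
$d_1=1$ and $d_2=2$ this gives $d_j=1+\lceil\log_2j\rceil$ for all $j$.

For general $r$ put $\omega=1+1/r$. By \eqref{eq:rec},
$|j_{i+1}-\omega j_i|<1$. Hence $(j_i-r)\omega^{-i}$ increases and
$(j_i+r)\omega^{-i}$ decreases. Since $j_i\to\infty$, the numbers
$j_i\omega^{-i}$ lie between two positive constants. As $i<\mu_m\le i+1$ for
$j_i\le m<j_{i+1}$, we obtain $\mu_m=\ln m/\ln\omega+O(1)$. \qed

\section{Simple Folds and Inexact Tangents}\label{sec:folds}
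Near a fold $G_u$ is almost singular, and the hypothesis of
Corollary~\ref{cor:arc} deteriorates although $F_x$ remains nonsingular. We now
omit the smallest singular value from the hypothesis.

Let $N\ge2$, let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $G_u$,
and let $u_N$ be a unit left singular vector for $\sigma_N$. A solution is a
\emph{simple fold} if $\sigma_{N-1}>\sigma_N=0$ and $u_N^TG_\lambda\ne0$. For
$G_\lambda\neq0$ it is shown in \cite[\S3.1]{dkik} that
\begin{equation}\label{eq:alpha}
\lmin(B)\ge\max\Big\{\sigma_N^2,\ (u_N^TG_\lambda)^2\frac{\gap}{\gap+\chi^2}\Big\},
\end{equation}
where $\gap=\sigma_{N-1}^2-\sigma_N^2$ and
$\chi=|u_N^TG_\lambda|+\|(I-u_Nu_N^T)G_\lambda\|$. The right side is positive at
regular points and at simple folds, and can serve as $\alpha$ below.

\begin{theorem}\label{th:fold}
Let $\sigma_{N-1}>0$ and $S=\{\sigma_1^2,\dots,\sigma_{N-1}^2\}$. Suppose that
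$\rho_m(S)\le\eps$ with $0<\eps\le1/2$, and let $t\ge0$ be an integer.
\begin{itemize}
\item[(a)] If $\lmin(B)\ge\alpha>0$, then
\[
\rho_{D_1(m)+(t+1)m}(B)\le\frac{8\sigma_{N-1}^2/\alpha}{T_t(1/\eps)} .
\]
\item[(b)] For any last row $v^T$ that makes $F_x$ nonsingular,
\[
\rho_{D_2(m)+(t+2)m}(F_xF_x^T)\le
\frac{\big(8\sigma_{N-1}^2\|F_x^{-1}\|^2\big)^2}{T_t(1/\eps)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Take $p$ as in \eqref{eq:p}, and put $\beta=\sigma_{N-1}^2=\min S$. We first show
that $\zeta_1<4\beta$. If $|S|\le m$, then $\zeta_1=\beta$. Otherwise
$\rho=\rho_m(S)>0$, and there is an alternation point
$\theta\zeta_1\in(\zeta_1,\zeta_2)$. Suppose that $\zeta_1\ge4\beta$. The function
$g(z)=p(z)/(1-z/\zeta_1)$ is positive and log-concave on $[0,\zeta_2)$, with
$g(0)=1$ and $g(\beta)\le4\rho/3\le2/3$. Hence
$g(\theta\zeta_1)\le g(\beta)^{\theta\zeta_1/\beta}\le g(\beta)^{4\theta}$, and
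\[
\rho=(\theta-1)g(\theta\zeta_1)
\le(\theta-1)\frac{4\rho}3\Big(\frac23\Big)^{4\theta-1}
=2(\theta-1)\Big(\frac{16}{81}\Big)^{\theta}\rho<\rho ,
\]
a contradiction.

The only eigenvalue of $A$ that can lie in a gap is
$\sigma_N^2\le\beta\le\zeta_1$, and that gap can only be $J_0$. By
Lemma~\ref{lem:weyl}, $B$ has at most one eigenvalue in each of
$J_0,\dots,J_m$. Also $\alpha\le\lmin(B)\le\beta$ by interlacing. Thus
Lemma~\ref{lem:key} applies with $r=1$, $\nu\le1$ and $\Gamma\le8\beta/\alpha$.
This proves (a).

The matrix $G_x^TG_x$ has the eigenvalues of $B=G_xG_x^T$ and one additional
zero. By Lemma~\ref{lem:weyl} again, $F_x^TF_x=G_x^TG_x+vv^T$ has at most two
eigenvalues in each of $J_0,\dots,J_m$, and so does $F_xF_x^T$. Since $B$ is a
principal submatrix of $F_xF_x^T$, we have
$\lmin(F_xF_x^T)=\|F_x^{-1}\|^{-2}\le\lmin(B)\le\beta$. Lemma~\ref{lem:key} with
$r=2$ and $\nu\le2$ proves (b).
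\end{proof}

Since $T_t(1/\eps)\ge\eps^{-t}$, part (a) shows that with an exact tangent LSQR
solves a corrector system to relative residual $\tau\in(0,1)$ within
\[
D_1(m)+m+m\Big\lceil\frac{\ln(8\sigma_{N-1}^2/(\alpha\tau))}{\ln(1/\eps)}\Big\rceil
\]
steps. This count is uniform along any path on which $m$, $\eps$ and a bound for
$\sigma_{N-1}^2/\alpha$ are uniform, including at its simple folds. Part (b)
covers secant normalizations, Jacobians evaluated at the current iterate, and
arbitrary right-hand sides. We do not claim that Theorem~\ref{th:fold} is sharp.

\section{Examples: Clustered Singular Values}\label{sec:examples}
The matrices in \S\ref{sec:proof} have very large condition numbers. We now show
that neither the failure of the doubling rule nor the order $m\log m$ depends
on this.

\subsection{Five Unknowns}
Let $\eps=10^{-2}$, $\zeta=10^4$ and $G(u,\lambda)=A^{1/2}u+\lambda y$, where
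\[
A=\diag(1,\zeta,1,\zeta,\zeta+\eps),\qquad
y=\Big(\sqrt{\tfrac{2\zeta-1}{\zeta-1}},\ \sqrt{\tfrac{\zeta(\zeta-2)}{\zeta-1}},\
0,\ 0,\ 0\Big)^T .
\]
Then $\kappa(G_u)\approx100$, and the polynomial $(1-z)(1-z/\zeta)$ shows that
$\rho_2(A)<0.01$. By the formula in Lemma~\ref{lem:loewner}, the eigenvalues of
$B$ are $1,2,\zeta,\zeta+\eps,2\zeta$. To four decimals their weights are
$2.0005$, $1.0005$, $0.0400$, $0.0400$ and $0.0000$. Hence $\rho_4(B)>0.32$.

Two LSQR steps therefore always gain two digits for $G_u$, while four steps may
gain less than half a digit for $F_x$. Five steps are needed, as
\eqref{eq:count} allows. The path is far from a fold, since
$\dot\lambda^2=(1+y^TA^{-1}y)^{-1}=1/4$.

\subsection{Polynomial Condition Numbers}
\begin{theorem}\label{th:poly}
There is an absolute constant $C\ge1$ with the following property. Let $k\ge2$
and $\ell\ge1$ be integers, $m=k\ell$, and $0<\eps<1$. Then there are a positive
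definite $A$ and a vector $y$ such that $A$ and $B=A+yy^T$ have condition
numbers at most $Ck^2m^2$, and
\[
\rho_m(A)\le\eps,\qquad\quad \rho_n(B)\ge\frac12\quad\text{for}\quad
0\le n\le\frac m6\,\ln\frac{k}{C+\ln(1/\eps)} .
\]
\end{theorem}

Fix $\eps$ and $a>2$. Taking $k$ to be a small power of $m$ gives a sequence of
examples with $\kappa(A)=O(m^a)$ and a delay of order $m\log m$. This is
impossible for $a=2$. Indeed, all eigenvalues of $B$ except the largest lie in
$[\lmin(A),\|A\|]$, and the largest is removed by one linear factor of modulus
at most one on the others. So the Chebyshev bound gives $O(\sqrt{\kappa(A)})$
steps for $B$.

The proof starts from singular values that cluster at $1,4,9,\dots$, the
eigenvalues of the Dirichlet Laplacian on $(0,\pi)$. We write
$\ln^+=\max\{0,\ln\}$.

\begin{lemma}\label{lem:quartic}
Let $k\ge2$, $0<\tau<1$ and $L=1+\ln(1/\tau)$. For $1\le j<k$ put
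\[
\zeta_j=j^4,\qquad c_j=\big\lfloor\tfrac16\ln^+(j/L)\big\rfloor,
\]
and let $p(z)=\prod_{j<k}(1-z/\zeta_j)$ and $X=\{\zeta_j+1:j<k\}$. There is a set
$S$, consisting of $c_j+1$ points of each interval $[\zeta_j,\zeta_j+\frac12]$ and
containing every $\zeta_j$, such that $z|p(z)|\le2\tau$ on $S$ and
$W(S\cup X)\le C_0$. Here $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Put $I_j=[\zeta_j,\zeta_j+1]$ and $b_{ij}=\ln|1-\zeta_i/\zeta_j|$ for $i\ne j$.
Then
\[
b_{ij}=4\ln(i/j)+\ln\big(1-(j/i)^4\big)\quad(j<i),\qquad
b_{ij}=\ln\big(1-(i/j)^4\big)\quad(j>i).
\]
Since $|\zeta_i-\zeta_j|\ge\max\{15,j^3\}$,
\begin{equation}\label{eq:compare}
\big|\ln|1-z/z'|-b_{ij}\big|\le\frac2{|\zeta_i-\zeta_j|}+\frac1{j^4}\le\frac3{j^3}
\qquad(z\in I_i,\ z'\in I_j,\ i\ne j).
\end{equation}
We need four elementary estimates. The first follows from
$i!\le e\,i^{i+1/2}e^{-i}$. For the others, compare the sum with the integral of
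a monotone function of $j/i$, and in the last two expand $\ln(1-\cdot)$ in its
power series:
\begin{gather*}
\sum_{j<i}\ln(i/j)\ge i-1-\tfrac12\ln i,\qquad\qquad
\sum_{j<i}\ln^2(i/j)\le2i,\\
-\sum_{j<i}\ln\big(1-(j/i)^4\big)\le i\sum_{l\ge1}\frac1{l(4l+1)}\le0.42\,i,\\
-\sum_{j>i}\big(3+\tfrac16\ln(j/i)\big)\ln\big(1-(i/j)^4\big)
\le i\sum_{l\ge1}\Big(\frac3{l(4l-1)}+\frac1{6l(4l-1)^2}\Big)\le1.67\,i .
\end{gather*}
Let $P_i=\exp\sum_{j\ne i}b_{ij}$. The estimates give
$\ln P_i\ge3i-4-2\ln i\ge-1$. The coefficient $2+c_j-c_i$ lies in
$[1-\frac16\ln(i/j),\,2]$ for $j<i$, and is at most $3+\frac16\ln(j/i)$ for $j>i$.
So they also give
\begin{equation}\label{eq:gain}
\sum_{j\ne i}(2+c_j-c_i)b_{ij}
\ge\big(4-\tfrac43-0.84-1.67\big)i-4-2\ln i\ge0.15\,i-4-2\ln i .
\end{equation}

Define
\[
h_i=\frac{\tau}{e^4\,i\,P_i},\qquad
S=\{\zeta_i+lh_i:\ 1\le i<k,\ 0\le l\le c_i\}.
\]
As $c_i\le i$, both $h_i$ and $c_ih_i$ are at most $e^{-3}<\frac12$. For
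$z\in S\cap I_i$, \eqref{eq:compare} and $\sum_j3j^{-3}<4$ give
$|p(z)|\le(c_ih_i/\zeta_i)\,e^4P_i\le\tau/\zeta_i$. Thus $z|p(z)|\le2\tau$.

It remains to bound the weights of $Z=S\cup X$. Let $z\in Z\cap I_i$. The other
$c_i+1$ points of $Z\cap I_i$ are at distance at least $h_i$ from $z$, and one of
them is at distance at least $\frac12$. They contribute a factor of at least
$\frac12h_i^{c_i}(2\zeta_i)^{-c_i-1}$ to $1/w(z)$. Each other interval $I_j$ holds
$c_j+2$ points, and $c_j\le\frac16\ln j$. By \eqref{eq:compare}, with absolute
implied constants,
\begin{align*}
-\ln w(z)&\ge\sum_{j\ne i}(c_j+2)b_{ij}+c_i\ln h_i-O(1+\ln^2i)\\
&\ge\sum_{j\ne i}(2+c_j-c_i)b_{ij}-c_iL-O(1+\ln^2i).
\end{align*}
Now $c_iL\le\frac L6\ln^+(i/L)\le i/(6e)<0.07\,i$. With \eqref{eq:gain} we obtain
\[
W(Z)\le\sum_{i\ge1}\big(2+\tfrac16\ln i\big)\exp\big(-0.08\,i+O(1+\ln^2i)\big),
\]
and this series converges.
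\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
In Lemma~\ref{lem:quartic} the sum of $1/z$ over $S\cup X$ is also bounded by an
absolute constant. Enlarge $C_0\ge1$ to bound it too. Put $\delta=1/(6C_0)$, apply
the lemma with $\tau=\delta\eps/2$, and then add the point $\delta$ to $S$. The
polynomial $\tilde p(z)=(1-z/\delta)p(z)$ has degree $k$ and satisfies
$|\tilde p|\le\eps$ on the enlarged set $S$.

Let $Z=S\cup X$. Adding $\delta$ multiplies each old weight by at most $2\delta$,
and the weight of $\delta$ is at most $e^{2\delta C_0}$. Hence
$W(Z)\le\frac13+e^{1/3}<2$. Moreover $M=|Z|-1$ satisfies
\[
M=\sum_{j<k}(c_j+2)\ge k-1+\frac16\sum_{j<k}\ln\frac jL\ge\frac k6\ln\frac kL ,
\]
where we used $\ln(k-1)!\ge k\ln k-2k$, $L\ge1$ and $k\ge2$.

We now compose with a Chebyshev polynomial. Let $b=\max Z$, so that $b\in X$ and
$b\le k^4$, and put
\[
\phi(z)=\tfrac b2\big(1-T_\ell(1-2z)\big).
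\]
Then $\phi(0)=0$, and $\phi$ maps each of $\ell$ consecutive subintervals of
$[0,1]$ monotonically onto $[0,b]$. Before the first point of $\phi^{-1}(X)$, and
between any two consecutive ones, $\phi$ takes one of the values $\zeta_j$. Thus
$\phi^{-1}(X)$ is interlaced by $\phi^{-1}(S)$. Lemma~\ref{lem:loewner} gives $A$
and $B=A+yy^T$ with spectra $\phi^{-1}(S)$ and $\phi^{-1}(Z)$.

Since $|\phi'|\le b\ell^2$ on $[0,1]$, both spectra lie in
$[\delta/(b\ell^2),1]$, and both condition numbers are at most $k^2m^2/\delta$.
The polynomial $\tilde p\circ\phi$ shows that $\rho_m(A)\le\eps$.

Let $q$ be optimal for $\rho_M(Z)$. By Theorem~\ref{th:alt} it takes the values
$\pm1/W(Z)$ alternately on $Z$. Then $q\circ\phi$ has modulus $1/W(Z)$ on
$\phi^{-1}(Z)$, and changes sign $M$ times along this set in each of the $\ell$
subintervals. It alternates at $\ell M+1$ points and so is optimal. Therefore
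\[
\rho_{\ell M}(B)=1/W(Z)>\tfrac12,\qquad \ell M\ge\tfrac m6\ln(k/L).
\]
As $L=1+\ln(2/\delta)+\ln(1/\eps)$, the theorem holds with $C=1/\delta$.
\end{proof}

\end{document}
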